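# Stopping Exactly on Target: The Finite-Population Cost of Mean Field Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field optimal stopping can shape an infinite population of randomly moving agents into a target distribution, with no control other than the time at which each agent stops. With $N$ agents, the same policy typically leaves an error of order $1/\sqrt N$. We ask how much longer it takes to leave no error at all. For every finite reversible chain and every target, we prove that the optimal expected time to stop $N$ agents exactly on the target lies between $\frac12T_{\rm MF}$ and $C(T_{\rm MF}+H+\log\log N)$. Here $T_{\rm MF}$ is the horizon that the mean-field problem needs to reach accuracy $1/\sqrt N$, $H$ is the maximal hitting time of a single agent, and $C$ is an absolute constant. Neither additive term can be removed, and the upper bound is false without reversibility. In particular, random walks can be stopped one per vertex on any regular graph in time $O(H)$. This improves on the $O(H\log N)$ dispersion bound of greedy settling, which is tight for that rule.

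## 1. Introduction

In multi-agent optimal stopping (MAOS), a planner watches $N$ random trajectories and decides when to freeze each one. Magnino, Zhu and Laurière (2025) introduced a discrete-time, finite-state version of this problem and its limit, mean field optimal stopping (MFOS). They proved that optimal MFOS policies are $O(1/\sqrt N)$-optimal among Lipschitz policies shared by all agents, with a constant that grows with the horizon and the number of states. In their last experiment, an infinite fleet of drones diffuses on a grid and is stopped so as to draw a letter, whatever its initial distribution.

A finite fleet can be asked for more: the right number of drones in every cell. This is always achievable, for instance by stopping each drone at the first cell that still has room. **But the last drones must then find the last vacancies, and this can take far longer than the mean-field problem suggests.** Estimates at a fixed horizon do not see this effect. We therefore compare the two models by the time they need to finish.

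> **Contributions.**
>
> *Upper bound:* for every reversible chain and every target, exact matching takes at most an absolute constant times the sum of the mean-field horizon, the maximal hitting time and $\log\log N$ (Thm 3.2, Alg. 1).
>
> *Lower bounds:* half the mean-field horizon is always necessary (Thm 3.2). Neither additive term can be dropped, and neither can reversibility (Thm 3.3).

**Related works.** Finite-population limits of stopping problems are studied by Talbi et al. (2024) and Cardaliaguet et al. (2026). In related control problems, cooperating agents can beat the accuracy of independent samples (Gast et al., 2021; Munoz, 2026). These results concern values at a fixed horizon.

Two works are closest to ours. Rivera et al. (2019) analyze the greedy rule, also known as parallel internal DLA, with one agent per vertex of an $n$-vertex graph. They prove an $O(H\log n)$ bound and show that it is attained on cycles, binary trees and lollipops. They also give a graph on which declining to settle helps. Lenzen et al. (2019) place $N$ balls in $n$ bins with maximal load $N/n+O(1)$ in $O(\log\log(N/n)+\log^*n)$ rounds, and prove a doubly logarithmic lower bound for threshold algorithms. Their first phase is a stopping strategy for the chain that jumps to a uniform state. We borrow from them the idea of leaving places empty on purpose, and the square-root recursion behind the $\log\log N$ lower bound. Their chain mixes in one step, whereas our main difficulty is to avoid paying for mixing at each stage.

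Our one-agent tools are classical. They are the filling scheme (Rost, 1971; Baxter and Chacon, 1976), Root's embedding in obstacle form (Root, 1969; Gassiat et al., 2021), and the threshold rules and halting states of Lovász and Winkler (1995). We also use rejection sampling of stationary states (Aldous and Diaconis, 1987) and averaging over two consecutive times (Peres and Sousi, 2015). We prove the versions we need.

## 2. Model

Let $P$ be an irreducible transition matrix on a finite set $\mathcal X$ with at least two states, and let $\pi$ be its stationary law. Write $\theta_y$ for the first time $t\ge0$ at which the chain is at $y$, and set
$$h_y(x)=\mathbb E_x[\theta_y],\qquad H=\max_{x,y}h_y(x)\ge1 .$$
Measures are row vectors, $|\mu|$ is the mass of a nonnegative measure, and $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$.

### 2.1 Motivation and challenges: exact matching with $N$ agents

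**Dynamics.** The agents have independent free trajectories $X^1,\dots,X^N$ with transition matrix $P$. A *strategy* is a family of finite stopping times $\tau^1,\dots,\tau^N$ for the filtration $(\mathcal F_t)$ generated by all the trajectories and by independent coins. The actual position of agent $i$ is $X^i_{t\wedge\tau^i}$, so an agent cannot pause and restart. Our strategy never looks at a trajectory after its stop.

**Objective function.** A *target* is a law $\rho$ for which $b=N\rho$ is integer valued. We think of $b$ as a set of $N$ *places*, with $b(x)$ of them at $x$. A strategy is *exact* if $\sum_i\delta_{X^i_{\tau^i}}=b$ almost surely. We study
$$T_N(\rho)=\max_{(X_0^1,\dots,X_0^N)\in\mathcal X^N}\ \inf_{\text{exact strategies}}\ \mathbb E\Big[\max_i\tau^i\Big].$$

If $m$ agents remain, one can give each a vacant place and stop it on arrival. We call this *finishing by assignment*. Its expected duration is at most $mH$.

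**Motivating Example:** Take simple random walk on the $n$-cycle, with one place per vertex. One agent reaches any given vertex in expected time $O(n^2)$, and an infinite population can be made exactly uniform in time $O(n^2)$. Greedy settling needs $\Theta(n^2\log n)$ (Rivera et al., 2019). We will see that the optimum is $\Theta(n^2)$.

> **Challenges:** Every step taken to correct an error creates new noise, so correction requires many stages. Letting the agents mix between stages would multiply the total time by the number of stages. Moreover, $N$ may be smaller than $|\mathcal X|$, so there is no law of large numbers at individual states.

### 2.2 Mean-field model

A *rule* is a table of stopping probabilities $p_t(x)$, applied with independent coins and a clock that starts at $0$. It *carries* $\mu$ to $\nu$ if mass initially distributed as $\mu$ is stopped with distribution $\nu$. This relation is linear in $\mu$.

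The *mean-field horizon* $T_{\rm MF}(\rho,\varepsilon)$ is the least integer $T\ge0$ such that, for every $x$, some randomized stopping time $\tau\le T$ satisfies
$$\|\mathcal L_x(X_\tau)-\rho\|_{\rm TV}\le\varepsilon .$$
Equivalently, the MFOS problem with horizon $T$ and terminal cost $\|\cdot-\rho\|_{\rm TV}$ has value at most $\varepsilon$ for every initial distribution. To see this, mix over $x$ and use the rule $p_t(y)=\mathbb P(\tau=t\mid X_t=y,\tau\ge t)$. For given $x$ and $T$, the condition is a linear program with $O(T|\mathcal X|)$ variables.

## 3. Exact matching for the finite-agent model

**Q:** *How much more time do $N$ agents need to form the target exactly than an infinite population needs to form it approximately?*

**Assumption 3.1.** The matrix $P$ is reversible.

This covers random walks on all connected weighted graphs, including bipartite ones. In Magnino et al. (2025), it covers the die, the walk on a segment, and the drone grid without its obstacle.

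> **Theorem 3.2 (Time to match exactly).** There is an absolute constant $C$ such that, under Assumption 3.1, for every $N\ge3$ and every target $\rho$,
> $$\tfrac12\,T_{\rm MF}(\rho,N^{-1/2})\ \le\ T_N(\rho)\ \le\ C\Big(T_{\rm MF}(\rho,N^{-1/2})+H+\log\log N\Big).$$
> The left inequality does not require reversibility.

The target is arbitrary. It may vanish on most states or have weights of very different sizes. The upper bound is proved in Appx. B and the lower bound in Appx. C.1.

> **Theorem 3.3 (Sharpness).** Let $N\ge3$.
>
> (i) If $p_*=\max_{x,y}P(x,y)<1$, then for every target
> $$T_N(\rho)\ge\max\Big\{\frac1{p_*},\ \log_2\log_2N-2-\frac{12}{\sqrt{1-p_*}}\Big\}.$$
>
> (ii) For every $L\ge2$ there are an irreducible nonreversible chain and a law $\rho$ with $T_{\rm MF}(\rho,0)\le2L$ and $H\le3L+1$, such that
> $$T_N(\rho)\ge(L+1)(\log_2\log_2N-15)$$
> whenever $2L$ divides $N$.

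The proof is in Appx. C.2. Letting $L$ and $N$ grow in (ii) shows that the upper bound needs Assumption 3.1. For reversible chains with $p_*\le\frac12$, the two theorems give
$$T_N(\rho)+H\asymp T_{\rm MF}(\rho,N^{-1/2})+H+\log\log N$$
with absolute constants.

The mean-field term disappears for targets that are nowhere too thin.

**Corollary 3.4.** *Under Assumption 3.1, if $\rho\ge\delta\pi$ with $0<\delta\le1$, then*
$$T_N(\rho)\le C\big(H\log(2/\delta)+\log\log N\big).$$
*In particular, simple random walks on a connected graph can be stopped one per vertex in expected time $O\big(H\log(2d_{\max}/d_{\rm avg})\big)$, where $d_{\max}$ and $d_{\rm avg}$ are the maximal and average degrees.*

See Appx. D.1 for the proof.

## 4. Transport and filling

The strategy alternates two operations. The first is a mean-field correction: a large, well-spread mass can absorb a small displaced mass in a small fraction of the hitting time.

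> **Lemma 4.1 (Transport).** Suppose Assumption 3.1 holds. Let $\mu,\nu$ be nonnegative measures of equal mass, with $\|\mu-\nu\|_1\le2\ell$ and $\nu\ge k\pi$ for some $k>0$. Then some rule carries $\mu$ to $\nu$ in at most $\lceil2H\ell/k\rceil$ steps.

The second operation turns agreement in expectation into actual matches. Consider $m\ge1$ independent agents and a set $D$ of $m$ places. Agent $i$ has a finite *release time* $R_i$, which is a stopping time for its own trajectory and coins. Before $R_i$ it ignores all places. From $R_i$ on, it stops at the first vacant place of $D$ that it meets, with ties broken by index. We call this *release-and-fill*.

Let $L_i$ be the number of steps that agent $i$ takes after its release. For a signed measure $e$ of total mass zero, put
$$W(e)=\max_y\langle e,h_y\rangle\le\tfrac12H\|e\|_1 .\tag{1}$$

> **Lemma 4.2 (Filling).** Release-and-fill terminates almost surely. If $\zeta=\sum_i\mathcal L(X^i_{R_i})$, then
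> $$\mathbb E\sum_{i=1}^mL_i\le W(\zeta-D)+3Hm^{3/4}.$$

Thus, when $\zeta$ is close to $D$ in the sense of $W$, most agents find a place in much less than $H$ steps. Both lemmas are proved in Appx. A.

## 5. Algorithm

We hold back groups of agents and of places, of rapidly decreasing sizes. Each stage uses one group to absorb the errors of the previous stage. The relative error entering a stage is a negative power of the group size, which makes the durations summable.

Set
$$\Theta=T_{\rm MF}(\rho,N^{-1/2})+1,\qquad\alpha=\tfrac{15}{16},\qquad\kappa_j=N^{\alpha^j}.$$
If $\kappa_1<2^{64}$, then $N$ is bounded and finishing by assignment proves the upper bound. Otherwise, let $J\ge1$ be the last index with $\kappa_J\ge2^{64}$. Then
$$\kappa_{j+1}\le\kappa_j/16\quad(0\le j\le J),\qquad J\le16\log\log N.\tag{2}$$

The reserved places must be quick to reach from stationarity, and the reserved agents must be exactly stationary. The next two lemmas, proved in Appx. B.1, provide both under Assumption 3.1.

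**Lemma 5.1 (Reserved places).** *There are a rule $\sigma$ carrying $\pi$ to a law $\omega$, and a partition $b=D_0+\dots+D_J$ of the places, with the following properties. For $1\le j\le J$, with $k_j=|D_j|$ and $s_j=\lceil8\Theta\alpha^j\rceil$,*
$$\kappa_j/2\le k_j\le2\kappa_j,\qquad W(k_j\omega-D_j)\le2H\kappa_j^{3/4},\qquad\mathbb P_\pi(\sigma>s_j)\le\kappa_j^{-1/4}.$$

Here $\sigma$ also denotes the duration of the rule. By (2), the number $k_+=\sum_{j\ge1}k_j$ of reserved places satisfies $k_+\le4\kappa_1\le N/4$.

**Lemma 5.2 (Reserved agents).** *Let $t_*=\lceil2H\rceil$ and $q=\frac12(P^{t_*}+P^{t_*+1})$. Then $q(x,y)\ge\pi(y)/2$ for all $x,y$.*

---

**Algorithm 1: Exact matching**

1. **Select the reserve.** Agent $i$ draws a fair bit $\eta^i$. At time $t_*+\eta^i$, if it is at $y$, it is marked with probability $\pi(y)/(2q(X^i_0,y))$.
   - If fewer than $k_+$ agents are marked, finish by assignment.
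   - Otherwise, split the first $k_+$ marked agents, in order of index, into groups $1,\dots,J$ of sizes $k_1,\dots,k_J$. All other agents form group $0$. Each group keeps moving until its stage begins.

2. **Stage 0** starts at $t_0=t_*+1$. Each agent of group $0$ is released by a stopping time from the definition of $T_{\rm MF}(\rho,N^{-1/2})$, started at its current position. Run release-and-fill on $D_0$ until time $t_1=t_0+\Theta+\lceil8H\rceil$.

3. **Stage $j$**, for $j=1,\dots,J$, starts at $t_j$. Stage $j-1$ leaves $\ell_j$ moving agents, with counting measure $A_j$, and a set $V_j$ of $\ell_j$ vacant places. The participants are these agents and group $j$. They receive new release times as follows.
   - Each participant runs the rule of Lemma 4.1 from $A_j+k_j\pi$ to $\nu_j=V_j+k_j\pi$. Leftover agents start it at $t_j$, and agent $i$ of group $j$ starts it at $t_j+\eta^i$.
   - Suppose this rule ends at $x$. With probability $V_j(x)/\nu_j(x)$, the agent is released at once. Otherwise it runs $\sigma$ and is released when $\sigma$ ends.

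   Run release-and-fill on $V_j+D_j$ until time $t_{j+1}=t_j+1+r_j+s_j+w_j$, where
   $$r_j=\lceil2H\ell_j/k_j\rceil,\qquad w_j=\lceil H\kappa_j^{-1/8}\rceil .$$

4. **Finish** the remaining $\ell_{J+1}$ agents by assignment.

---

The rules in steps 2 and 3 only determine release times. An agent actually stops only when it takes a vacant place, so the strategy is exact.

## 6. Examples

**Example 1: Rolling a die.** Let $P(x,y)=1/n$ on $n\ge2$ states, and let $\rho$ be uniform. Then $T_{\rm MF}\le1$, $H=n$ and $p_*=1/n$, so
$$T_N(\rho)\asymp n+\log\log N .$$
Hence both additive terms in Theorem 3.2 are necessary.

**Example 2: One agent per vertex.** The graphs below have $n$ vertices and bounded $d_{\max}/d_{\rm avg}$. The greedy times are those of Rivera et al. (2019), from the worst common starting vertex. The last column follows from Corollary 3.4 and Appx. D.2.

| Graph | Order of $H$ | Greedy rule | Optimal stopping |
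|---|---|---|---|
| Cycle | $n^2$ | $\Theta(n^2\log n)$ | $\Theta(n^2)$ |
| Binary tree | $n\log n$ | $\Theta(n\log^2n)$ | $O(n\log n)$ |
| Lollipop | $n^3$ | $\Theta(n^3\log n)$ | $O(n^3)$ |

On the cycle with $N/n$ places per vertex, the optimum is $\Theta(n^2+\log\log N)$.

**Example 3: Drawing a letter with drones.** Take simple random walk on the $L\times L$ grid and fix $\beta>0$. Let $\rho$ be uniform on a set that has at least $\beta L^2$ cells and avoids a square of side $\beta L$. For large $L$, with constants depending only on $\beta$,
$$T_N(\rho)\asymp L^2\log N$$
(Appx. D.2). If the letter is instead drawn on a faint background, so that $\rho\ge\delta\pi$ for a fixed $\delta$, then Corollary 3.4 gives $O(L^2\log L+\log\log N)$. For a large fleet, the time is thus spent on emptying the background.

## 7. Conclusion

For reversible dynamics, the mean-field problem predicts the time needed for exact matching, up to an absolute constant factor and an additive $O(H+\log\log N)$. The comparison is uniform in the state space, the target and the population size. It is achieved by letting some agents walk past vacant places, so that they can later absorb the errors of the others.

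**Limitations and Future Works:** Our agents interact only through the objective, so congestion and common noise are not covered. The planner may treat two agents at the same state differently, which a shared randomized policy cannot do exactly. The constants are large and have not been optimized. Finally, we have shown that the term $H$ is needed for some chains, but not for every chain. For one agent per cell of the $L\times L$ grid, our bounds leave a gap between $L^2$ and $L^2\log L$.

## A. Proofs of Lemmas 4.1 and 4.2

### A.1 Preliminaries

**Green kernel.** Under Assumption 3.1, let $\varphi_1=1,\varphi_2,\dots$ be an orthonormal eigenbasis of $P$ in $L^2(\pi)$, with eigenvalues $\lambda_i$. Define the positive semidefinite kernel
$$G(x,y)=\sum_{i\ge2}\frac{\varphi_i(x)\varphi_i(y)}{1-\lambda_i}.$$
It satisfies
$$(I-P)G(\cdot,y)=\frac{\mathbf 1_y}{\pi(y)}-1,\qquad h_y(x)=G(y,y)-G(x,y).\tag{3}$$
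The second identity holds because both sides vanish at $y$ and solve $(I-P)f=1$ off $y$. Averaging it over $x\sim\pi$ gives $G(y,y)\le H$.

Let $\|e\|_G^2=H^{-1}\sum_{x,y}e(x)e(y)G(x,y)$. This defines a Euclidean seminorm with $\|\delta_x\|_G\le1$. By (3) and Cauchy–Schwarz, every $e$ of total mass zero satisfies
$$W(e)\le H\|e\|_G.\tag{4}$$

**Hitting-time moments.** For every starting point and every integer $p\ge1$,
$$\mathbb E[\theta_y^p]\le p!\sum_{0\le t_1\le\dots\le t_p}\mathbb P(\theta_y>t_p)\le p!\,H^p .\tag{5}$$
The last step sums over $t_p,t_{p-1},\dots$ in turn, using the Markov property.

**Confinement.** For nonempty $S\subset\mathcal X$, let $P_S$ be the restriction of $P$ to $S$, and let $\lambda_S$ be its spectral radius. Under Assumption 3.1, $P_S$ is self-adjoint, so
$$\mathbb P_\pi(X_0,\dots,X_t\in S)\le\lambda_S^t.\tag{6}$$
Conversely, some row sum of $P_S^T$ is at least $\lambda_S^T$. From the corresponding state, the chain stays in $S$ up to time $T$ with at least this probability. On that event, every $\tau\le T$ stops in $S$. Hence
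$$\lambda_S^{\,T_{\rm MF}(\rho,\varepsilon)}\le\rho(S)+\varepsilon.\tag{7}$$

**Filling scheme.** Given an initial measure $a_0$ and a capacity $\gamma_0$, define
$$\gamma_{t+1}=(\gamma_t-a_t)_+,\qquad a_{t+1}=(a_t-\gamma_t)_+P.$$
The associated rule stops the mass $a_t\wedge\gamma_t$ at time $t$. The total stopped measure is at most $\gamma_0$, and mass leaves a state only once the capacity of that state is exhausted.

### A.2 Proof of Lemma 4.1

Put $e=\mu-\nu$ and $g(y)=\langle e,h_y\rangle$, so that $|g|\le H\ell$. Define
$$u(y)=\pi(y)\big(\max g-g(y)\big).$$
Then $0\le u\le2H\ell\,\pi$. By (3) and reversibility, $u(I-P)=e$.

Set
$$v_0=u,\qquad v_{t+1}=(v_tP-\nu)_+,\qquad c_t=v_t-v_{t+1}.$$
Since $uP-\nu=u-\mu$, we have $c_0=u\wedge\mu$. The positive part is nondecreasing and $1$-Lipschitz, so induction gives $0\le c_t\le c_{t-1}P$ for $t\ge1$.

Since $\nu\ge k\pi$, a second induction gives $v_t\le(2H\ell-tk)_+\pi$. Thus $c_t=0$ for $t\ge\lceil2H\ell/k\rceil$, and $\sum_tc_t=u$.

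Let $a_0=\mu$ and $a_t=c_{t-1}P$. Consider the rule that continues at $(t,x)$ with probability $c_t(x)/a_t(x)$, where $0/0=0$. At time $t$ it has mass $a_t$ present and lets mass $c_t$ continue. It therefore ends by time $\lceil2H\ell/k\rceil$, with stopped measure
$$\sum_t(a_t-c_t)=\mu+uP-u=\nu.\qquad\blacksquare$$

### A.3 Proof of Lemma 4.2

The number of vacancies always equals the number of moving agents. If an agent never stopped, some place would stay vacant forever. The agent would almost surely visit that place after its release, which is impossible. So the procedure terminates.

Let $\mathcal G$ be generated by the coins and by the trajectories up to their actual stops. We may generate all steps after a stop from a separate independent source of noise. This preserves the joint law of the free trajectories, because the source of each step is chosen before that step, and the procedure never uses steps after a stop. Hence, given $\mathcal G$, each free trajectory continues from its final position as a chain with matrix $P$.

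Let $\theta^i_y$ be the number of steps from $R_i$ until the free trajectory $X^i$ first visits $y$. Let $y^*$ be a $\mathcal G$-measurable choice of a state at which a place is filled at the very last stopping time.

Until that time, $y^*$ has a vacancy. So no released agent ever takes a step from $y^*$ before stopping. Consequently, $\theta^i_{y^*}$ equals $L_i$ plus the time that the continuation of agent $i$ needs to hit $y^*$. The final positions have counting measure $D$, so
$$\mathbb E\Big[\sum_i\theta^i_{y^*}\,\Big|\,\mathcal G\Big]=\sum_iL_i+\langle D,h_{y^*}\rangle .$$

For fixed $y$, the strong Markov property gives $\sum_i\mathbb E\theta^i_y=\langle\zeta,h_y\rangle$. Put $\xi^i_y=\theta^i_y-\mathbb E\theta^i_y$. Since $y^*\in\operatorname{supp}D$,
$$\mathbb E\sum_iL_i\le W(\zeta-D)+\mathbb E\max_{y\in\operatorname{supp}D}\Big|\sum_i\xi^i_y\Big| .$$

For fixed $y$, the $\xi^i_y$ are independent and centered. By (5) and $|\xi^i_y|\le\max(\theta^i_y,H)$, their second moments are at most $2H^2$ and their fourth moments are at most $25H^4$. Therefore
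$$\mathbb E\Big(\sum_i\xi^i_y\Big)^4\le\big(25m+12m(m-1)\big)H^4\le25m^2H^4.$$
The support of $D$ has at most $m$ points. The expected maximum is thus at most $(25m^3H^4)^{1/4}\le3Hm^{3/4}$. $\blacksquare$

## B. Proof of the upper bound in Theorem 3.2

### B.1 The reserves

**Proof of Lemma 5.1.** Put $K=2\kappa_1$. By (2), $\sum_{j=1}^J\kappa_j\le K<N$.

*The rule.* Run the filling scheme from $K\pi$ with capacity $b$, and call the resulting rule $\sigma$. Let $S$ be the set of states from which positive mass ever continues. These states are filled to capacity, so $b(S)\le K$ and $S\ne\mathcal X$.

Under $\mathbb P_\pi$, the event $\{\sigma>t\}$ forces $X_0,\dots,X_t\in S$. Thus $\sigma$ is almost surely finite, and it carries $\pi$ to a law $\omega$ with $K\omega\le b$.

If $S$ is empty, then $\sigma=0$. Otherwise, (7) and $N\ge2^{64}$ give
$$\lambda_S^\Theta\le K/N+N^{-1/2}\le3N^{-1/16}\le N^{-1/32}.$$
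By (6),
$$\mathbb P_\pi(\sigma>s_j)\le N^{-s_j/(32\Theta)}\le N^{-\alpha^j/4}=\kappa_j^{-1/4}.$$

*The partition.* Label the places independently. A place at $x$ receives label $j\in\{1,\dots,J\}$ with probability $\kappa_j\omega(x)/b(x)$, and label $0$ otherwise. This is possible because $K\omega\le b$.

Let $D_j$ count the places with label $j$. For $j\ge1$, we have $\mathbb ED_j=\kappa_j\omega$, and independence gives
$$\mathbb E\|D_j-\kappa_j\omega\|_G^2\le\kappa_j,\qquad\mathbb E(k_j-\kappa_j)^2\le\kappa_j.$$
By (2), $2\sum_{j=1}^J\kappa_j^{-1/2}<1$. Chebyshev's inequality and a union bound therefore yield a labelling for which
$$\|D_j-\kappa_j\omega\|_G\le\kappa_j^{3/4},\qquad|k_j-\kappa_j|\le\kappa_j^{3/4}\qquad(1\le j\le J).$$
Fix this labelling once and for all. Then $\kappa_j/2\le k_j\le2\kappa_j$. Since $\|\omega\|_G\le1$, we also have $\|k_j\omega-D_j\|_G\le2\kappa_j^{3/4}$, and (4) concludes. $\blacksquare$

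**Proof of Lemma 5.2.** The spectral expansion reads
$$\frac{q(x,y)}{\pi(y)}-1=\sum_{i\ge2}\frac{\lambda_i^{t_*}(1-\lambda_i^2)}2\cdot\frac{\varphi_i(x)\varphi_i(y)}{1-\lambda_i}.$$
For $z\in[0,1]$ and $a>0$, we have $z^a(1-z)\le1/(a+1)$. Taking $z=\lambda_i^2$ and $a=t_*/2$ bounds the first factor by $1/(t_*+2)$ in absolute value. By Cauchy–Schwarz, the sum is at most $\sqrt{G(x,x)G(y,y)}/(t_*+2)\le\frac12$ in absolute value. $\blacksquare$

### B.2 Analysis of Algorithm 1

*Selection.* The agents are marked independently, each with probability exactly $\frac12$. Since $k_+\le N/4$, Chebyshev's inequality shows that too few are marked with probability at most $4/N$. Finishing by assignment on this event contributes at most $4H$ to the expected time.

From now on, condition on the set of marked agents, and assume it is large enough. Each mark depends only on the agent's own coins and its trajectory up to time $t_0$. The agents therefore remain independent, and after $t_0$ they still move according to $P$. For a marked agent, $X^i_{t_*+\eta^i}$ has law $\pi$. Hence $X^i_{t+\eta^i}$ has law $\pi$ for every $t\ge t_*$.

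To bound the number of agents left by a stage, we apply Lemma 4.2 to that stage continued without a deadline. The two versions agree up to the deadline.

*Initialization.* In stage $0$, each release law is within $N^{-1/2}$ of $\rho$ in total variation. Their sum $\zeta$ satisfies
$$\|\zeta-D_0\|_1\le\|\zeta-(N-k_+)\rho\|_1+\|(N-k_+)\rho-D_0\|_1\le2\sqrt N+2k_+\le10\kappa_1.$$
By (1) and Lemma 4.2,
$$\mathbb E\sum_iL_i\le5H\kappa_1+3HN^{3/4}\le8H\kappa_1.$$
All releases occur by time $t_0+\Theta$, so an agent left at $t_1$ has $L_i>8H$. Therefore $\mathbb E\ell_1\le\kappa_1$.

*Induction step.* Let $1\le j\le J$ and suppose that $\mathbb E\ell_j\le\kappa_j$. Condition on the history of groups $0,\dots,j-1$ up to $t_j$. This history determines $t_j$, $A_j$ and $V_j$, and it is independent of group $j$.

The participants are thus conditionally independent. The laws of the positions at which they start the transport rule sum to $A_j+k_j\pi$. Since $\|A_j-V_j\|_1\le2\ell_j$, Lemma 4.1 shows that this rule lasts at most $r_j$ steps and that the laws of its endpoints sum to $V_j+k_j\pi$.

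The next coin releases the part $V_j$ and sends the part $k_j\pi$ through $\sigma$. The release laws therefore sum to
$$\zeta=V_j+k_j\omega.$$
The available places are $V_j+D_j$, so the leftover vacancies cancel:
$$\zeta-(V_j+D_j)=k_j\omega-D_j .$$
Apply Lemmas 4.2 and 5.1, and then average over the history using Jensen's inequality. This gives
$$\mathbb E\sum_iL_i\le2H\kappa_j^{3/4}+3H(\mathbb E\ell_j+k_j)^{3/4}\le9H\kappa_j^{3/4}.$$

An agent left at $t_{j+1}$ either needs more than $s_j$ steps for $\sigma$, or has $L_i>w_j$. By linearity, the expected number of agents of the first kind is $k_j\mathbb P_\pi(\sigma>s_j)\le2\kappa_j^{3/4}$. Hence
$$\mathbb E\ell_{j+1}\le2\kappa_j^{3/4}+\frac{9H\kappa_j^{3/4}}{w_j}\le11\kappa_j^{7/8}=11\kappa_{j+1}^{14/15}.\tag{8}$$
Since $\kappa_j^{1/16}\ge16$, the right side is at most $\kappa_{j+1}$. This closes the induction.

*Total time.* We have $r_j\le1+4H\ell_j/\kappa_j$. Thus $\mathbb Er_1\le1+4H$, and (8) gives $\mathbb Er_j\le1+44H\kappa_j^{-1/15}$ for $j\ge2$. Using $\sum_{j\ge1}\alpha^j=15$, we obtain
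$$\mathbb E[t_{J+1}-t_1]\le4J+120\,\Theta+4H+H\sum_{j=1}^J\big(44\kappa_j^{-1/15}+\kappa_j^{-1/8}\big).$$
By (2), $\kappa_j\ge16^{J-j}$, so the last sum is bounded by an absolute constant.

It remains to add $t_1\le\Theta+13H$ and the final assignment. The latter takes expected time at most $H\,\mathbb E\ell_{J+1}\le H\kappa_{J+1}<2^{64}H$. The total is $O(\Theta+H+J)$ for every initial configuration. Since $J\le16\log\log N$ and $H\ge1$, the upper bound follows. $\blacksquare$

## C. Lower bounds

### C.1 Proof of the lower bound in Theorem 3.2

Let $T=\lfloor2T_N(\rho)\rfloor$, fix $x$, and start all agents at $x$. Since $T+1>2T_N(\rho)$, Markov's inequality gives an exact strategy with $\mathbb P(\max_i\tau^i\le T)\ge\frac12$.

The laws $\mathcal L_x(X_\tau)$ with $\tau\le T$ form a compact convex set. Let $\varepsilon$ be its total variation distance to $\rho$. We must show that $\varepsilon\le N^{-1/2}$, and we may assume $\varepsilon>0$. By the minimax theorem, some $f:\mathcal X\to[0,1]$ satisfies
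$$\langle\rho,f\rangle-\sup_{\tau\le T}\mathbb E_xf(X_\tau)=\varepsilon .$$

Let $(U_t)_{t\le T}$ be the Snell envelope of $f(X_t)$. It is a $[0,1]$-valued supermartingale that dominates $f(X_t)$, and $U_0$ is the supremum above. Put $\bar U_t=\mathbb E[U_{t+1}\mid\mathcal F_t]$ and $M_t=\sum_{s<t}(U_{s+1}-\bar U_s)$. Then $f(X_t)\le U_t\le U_0+M_t$. Since $U_t^2-\bar U_t^2\le2(U_t-\bar U_t)$,
$$\mathbb EM_T^2=\mathbb EU_T^2-U_0^2+\sum_{t<T}\mathbb E[U_t^2-\bar U_t^2]\le\mathbb EU_T^2-U_0^2+2(U_0-\mathbb EU_T)\le2U_0-U_0^2\le1 .$$

Let $M^i$ be this martingale for agent $i$. The increments of different agents are conditionally independent given $\mathcal F_t$. Hence $Z=\sum_iM^i_{\tau^i\wedge T}$ has mean zero and variance at most $N$.

If all agents stop by time $T$, then
$$N\langle\rho,f\rangle=\sum_if(X^i_{\tau^i})\le NU_0+Z,$$
so $Z\ge N\varepsilon$. Cantelli's inequality gives $\frac12\le1/(1+N\varepsilon^2)$, that is, $\varepsilon\le N^{-1/2}$. Since $x$ was arbitrary, $T_{\rm MF}(\rho,N^{-1/2})\le T$. $\blacksquare$

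### C.2 Proof of Theorem 3.3

**(i)** Start all agents at a state of target mass at most $\frac12$, and fix an exact strategy. Let $B_t$ be the counting measure of the actual positions, and let $m_t=\#\{i:\tau^i>t\}$. Only these $m_t$ agents can still move, so exactness forces
$$m_t\ge|B_t(A)-b(A)|\quad\text{for all }A\subset\mathcal X.\tag{9}$$
In particular, $m_0\ge N/2$. Also, $\mathbb E\max_i\tau^i=\sum_{t\ge0}\mathbb P(m_t\ge1)$.

On $\{m_t\ge1\}$, condition on $\mathcal F_t$ and on the next steps of all moving agents but one. At most one destination of the remaining agent gives $B_{t+1}=b$. Hence $\mathbb P(m_t\ge1)\ge(1-p_*)^t$, which proves the bound $1/p_*$.

For the second bound, put $\chi=1-p_*$. If $A$ is a uniformly random subset of $\mathcal X$, then for every $x$,
$$\mathbb E\big[P(x,A)(1-P(x,A))\big]=\tfrac14\Big(1-\sum_yP(x,y)^2\Big)\ge\chi/4.$$
So, given $\mathcal F_t$, there is a set $A$ for which $B_{t+1}(A)$ is an integer constant plus a sum of independent Bernoulli variables of total variance $v\ge\chi m_t/4$.

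The characteristic function of such a sum has modulus at most $\exp(-2v\sin^2(s/2))$ at $s$. By Fourier inversion, each of its atoms is at most $v^{-1/2}$. With (9), this gives, for $z\ge1$ and on $\{m_t\ge1\}$,
$$\mathbb P(m_{t+1}\le z\mid\mathcal F_t)\le\frac{6z}{\sqrt{\chi m_t}}.\tag{10}$$

Let $z_j=2^{2^j}4^{-j}$ and $j_*=\lfloor\log_2\log_2N\rfloor$. We may assume $j_*\ge2$, since otherwise the claim is trivial. Then $z_j\ge1$ for $j\ge2$, $z_{j_*}\le N/2$, and $z_{j-1}/\sqrt{z_j}=2^{2-j}$. Applying (10) successively gives
$$\mathbb P(m_{j_*-j}\ge z_j)\ge1-\frac{24}{\sqrt\chi}\sum_{i>j}2^{-i}=1-\frac{24}{\sqrt\chi}\,2^{-j}\qquad(2\le j\le j_*).$$
Summing over $j$ yields $\mathbb E\max_i\tau^i\ge j_*-1-12/\sqrt\chi$, as required.

**(ii)** Take a hub $o$ and two disjoint directed paths of $L$ states each. From $o$, the chain enters either path with probability $\frac12$. It follows that path deterministically and then returns to $o$. Let $\rho$ be uniform on the $2L$ states other than $o$.

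From any state, the hub is reached within $L$ steps. Stopping after a further number of steps, uniform on $\{1,\dots,L\}$, gives the law $\rho$. So $T_{\rm MF}(\rho,0)\le2L$. The expected number of laps before a given path is chosen is $1$, so $H\le L+(L+1)+L$.

Start all agents at $o$, where none may stop. Let $m'_t$ be the number of agents at $o$ at time $t(L+1)$, so that $m'_0=N$. Suppose the first path has $a$ vacancies at that time. The second then has $m'_t-a$. A number $Y\sim\mathrm{Bin}(m'_t,\frac12)$ of agents enter the first path, and at least $|Y-a|$ agents must return to the hub.

Thus $(m'_t)$ satisfies (10) with $\chi=1$. By the computation in (i), the expected number of laps begun is at least $\log_2\log_2N-14$. Every lap but the last is completed and takes $L+1$ steps. $\blacksquare$

## D. Details of the examples

### D.1 Proof of Corollary 3.4

Run the filling scheme from a unit mass at $x$ with capacity $\rho-\delta\pi$. The continuing mass is always at least $\delta$.

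If some state $y$ has capacity left after time $t$, then no mass has yet left $y$. The continuing mass is then at most
$$\mathbb P_x(\theta_y>t)\le2^{-\lfloor t/\lceil2H\rceil\rfloor}.$$
For $t=\lceil2H\rceil\lceil\log_2(2/\delta)\rceil$, this is less than $\delta$. So all capacity is used by that time, and exactly mass $\delta$ remains.

Lemma 4.1, with $k=\ell=\delta$, carries this mass to $\delta\pi$ in $\lceil2H\rceil$ further steps. Hence $T_{\rm MF}(\rho,0)=O(H\log(2/\delta))$, and Theorem 3.2 applies.

For one agent per vertex of an $n$-vertex graph, take $\delta=d_{\rm avg}/d_{\max}$. The return-time formula gives $1+H\ge1/\min_x\pi(x)\ge n$, so the term $\log\log N$ is absorbed. $\blacksquare$

### D.2 The cycle and the grid

We use three standard estimates.

- An arc of length $r$ in a cycle, or a square of side $r$ in a grid, has $\lambda_S\ge1-O(r^{-2})$. This follows by testing with a sine, or a product of sines.
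- The $n$-cycle has $H\asymp n^2$, and the $L\times L$ grid has $H\asymp L^2\log L$ (Levin and Peres, 2017).
- On the grid, $\big(\frac{I+P}2\big)^t(x,y)\ge\pi(y)/2$ for all $x,y$, for some $t=O(L^2)$ (Morris and Peres, 2005).

**Cycle.** Of two disjoint arcs of length $\lfloor n/2\rfloor$, one has target mass at most $\frac12$. For $N\ge9$, (7) gives $T_{\rm MF}(\rho,N^{-1/2})=\Omega(n^2)$. Together with Theorems 3.2 and 3.3(i) and Corollary 3.4, this gives $T_N\asymp n^2+\log\log N$ for the uniform target. The same argument with two disjoint squares gives the lower bound $\Omega(L^2)$ quoted in Section 7.

**Letter.** Applying (7) to the empty square gives $T_{\rm MF}(\rho,N^{-1/2})=\Omega(L^2\log N)$.

For the converse, note that $\pi/2\ge(\beta/4)\rho$. After an independent $\mathrm{Bin}(t,\frac12)$ number of steps, with $t=O(L^2)$ as above, the law of the walk dominates $\pi/2$. By rejection sampling, we can therefore stop with probability $\beta/4$ and with conditional law $\rho$. After $O(\log N)$ such attempts, the unstopped mass is at most $N^{-1/2}$.

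Thus $T_{\rm MF}(\rho,N^{-1/2})\asymp L^2\log N$. Since $N\ge\beta L^2$, this term dominates $H+\log\log N$ up to a constant, and Theorem 3.2 gives $T_N(\rho)\asymp L^2\log N$. $\blacksquare$
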